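# How Many Models Is a Layer Worth? A Ridge Equivalent for Layer-wise Learned Soups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned soup mixes $K$ fine-tuned models with trainable coefficients. Li et al. [2] let these coefficients range over a hyperplane, separately in each of $L$ layers. We ask how many additional models this layer-wise freedom replaces. For a quadratic loss and Gaussian ingredients with independent layers, we prove that the expected loss of the best layer-wise soup lies between the values of two ridge problems, which give every layer $K\pm O(\log^{3/2}K)$ degrees of freedom. The constant is absolute. There is no additive error and no condition on the depth, the dimension, the spectra, or the coupling of the layers through the loss. When the layers are balanced, layer-wise mixing removes bias as well as a global soup of about $LK$ models. Under a spectrum $j^{-\gamma}$, it removes noise only as well as $L^{1-1/\gamma}K$ models. These statements follow from a two-sided matrix inequality for the projection onto the span of independent Gaussian vectors with arbitrary covariances.

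## 1 Introduction

Most of the cost of a model soup [1] lies in fine-tuning its ingredients. Li et al. [2] study two ways to use the same ingredients. HL-Soup optimizes over their affine hull, and HL-Soup+ takes a separate affine combination in each layer. On ImageNet, their memory-efficient layer-wise soup beats its global counterpart. It also reaches 81% accuracy with fewer than 27 models, where Greedy-Soup needs more than 54. Their theory shows that the coefficients converge, but it does not describe the quality of the resulting soup.

This suggests a question: *how many models does a global soup need to match a layer-wise soup of $K$ models?*

Counting coefficients suggests $LK$, but the count ignores two difficulties. First, each search direction is confined to one layer, and different layers can have overlapping effects on the output. Second, $L$ can be much larger than $K$, so some layers will receive an atypical sample. The coefficients are unconstrained, and the effect of such a layer could be amplified through the others. Concentration followed by a union bound does not give a result that is uniform in $L$.

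We answer the question in a Gaussian model. Our contributions are the following:

- We show that HL-Soup+ is sandwiched between two ridge fine-tuning problems, with $K\pm O(\log^{3/2}K)$ degrees of freedom per layer (Theorem 5).
- The underlying inequality holds in the Loewner order for any number of arbitrary covariance matrices. To our knowledge, published equivalents of this kind require a common covariance or a positive regularizer.
- We derive the exchange rate between layers and models, and show that it differs for bias and for noise (Section 4).

## 2 Related Work

**Weight Averaging.** Wortsman et al. [1] introduce uniform, greedy and learned soups, and Li et al. [2] remove the simplex constraint from the last of these. Jang et al. [3] observe that weights fine-tuned with different seeds resemble, in each layer, a Gaussian sample around a common center. This motivates our model. Evans et al. [4] treat the merging of given models as a projection in output space. We study the average of such a projection over the ingredients.

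**Random Subspaces.** Gaussian subspaces are used in network training [5] and low-rank approximation [6]. For one covariance, Dereziński et al. [7] approximate the expected residual projection by a ridge resolvent, and Dereziński and Rebrova [8] do the same for the projection itself. These two-sided results require the subspace dimension to be below the stable rank. Cheng and Montanari [9] give dimension-free risk formulas for one covariance under spectral assumptions. Cheng et al. [10] use the ridge surrogate as an approximation in subspace training.

For different covariances, deterministic equivalents of the resolvent are known [11,12]. The closest result is by Louart [13]. It covers non-Gaussian columns and also replaces one class at a time. Its errors are additive, depend on the norms or proportions of the classes, and are not uniform as the regularizer vanishes. Hyperplane soups correspond to a regularizer of zero. Block-diagonal sketches are analyzed in [14] for approximate matrix products and ridge regression.

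**Preliminary.** Let $\theta_1,\dots,\theta_K$ be the fine-tuned models, with $K\ge2$ and mean $\bar\theta$. HL-Soup+ minimizes a loss $\mathcal L$ over the models

$$\theta^{(l)}=\bar\theta^{(l)}+\sum_{i=1}^K\alpha_i^{(l)}\big(\theta_i^{(l)}-\bar\theta^{(l)}\big),\qquad l=1,\dots,L,$$

where the coefficients are arbitrary real numbers. HL-Soup, the *global* soup, uses the same coefficients in all layers. We write $S_K^+$ and $S_K$ for the two expected minimum losses.

## 3 Methodology

We express the soup as a random projection (Section 3.1) and define its deterministic counterpart (Section 3.2). We then compare the two in a single layer (Section 3.3) and state the resulting bounds (Section 3.4).

### 3.1 Hyperplane Soups as Random Projections

**Assumption 1 (Quadratic loss).** $\mathcal L(\theta)=\|J(\theta-\theta_{\rm opt})\|^2$ for a matrix $J=[J_1,\dots,J_L]$ with $D$ rows.

**Assumption 2 (Gaussian ingredients).** The $\theta_i$ are independent draws from $\mathcal N(\mu,\Sigma)$, where $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_L)$.

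The Hessian $2J^\top J$ may couple the layers arbitrarily. Put

$$F_l=J_l\Sigma_l^{1/2},\qquad A_l=F_lF_l^\top,\qquad A=\sum_lA_l,\qquad k=K-1.$$

Rotate the $K$ samples by an orthogonal matrix whose first column is constant. This shows that the centered models span the range of $\Sigma_l^{1/2}Z^{(l)}$ in layer $l$. Here the $Z^{(l)}$ are standard Gaussian matrices with $k$ columns, independent of each other and of $\bar\theta$.

Let $R$ be the orthogonal projection onto the complement of the columns of all the $F_lZ^{(l)}$. The minimum loss is $\|RJ(\bar\theta-\theta_{\rm opt})\|^2$. Therefore

$$S_K^+=\operatorname{tr}(V_K\,\mathbb ER),\qquad V_K=ee^\top+A/K,\qquad e=J(\mu-\theta_{\rm opt}).\tag{1}$$

The two terms of $V_K$ are the bias and the noise of the uniform soup. The global soup is the one-layer case $F=[F_1,\dots,F_L]$.

### 3.2 Ridge Fine-tuning with Layer-wise Budgets

For weights $w\in[0,\infty)^L$, define

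$$Q_w=\Big(I+\sum_lw_lA_l\Big)^{-1},\qquad d_l(w)=w_l\operatorname{tr}(A_lQ_w).$$

Then

$$v^\top Q_wv=\min_z\Big\|v+\sum_l\sqrt{w_l}F_lz_l\Big\|^2+\|z\|^2\tag{2}$$

is the value of ridge fine-tuning from residual $v$. The number $d_l(w)$ counts the degrees of freedom spent in layer $l$. Given budgets $\kappa\in[0,\infty]^L$, call $w$ *feasible* if $d(w)\le\kappa$.

Let $Q_{-l}$ be $Q_w$ with layer $l$ omitted. Then $d_l=\operatorname{tr}[X(I+X)^{-1}]$ for $X=w_lF_l^\top Q_{-l}F_l$. So $d_l$ increases with $w_l$ and decreases with the contributions of the other layers. The feasible set is therefore closed under coordinatewise maxima, and the Loewner infimum

$$Q(\kappa)=\inf\{Q_w:\ d(w)\le\kappa\}$$

exists. It decreases with $\kappa$.

Moreover, $d_l(\tau w)$ is strictly increasing in $\tau>0$ unless it is zero. This gives a comparison principle:

$$d(w)\ge\kappa>0\ \text{ and }\ d(w')\le\kappa\quad\Longrightarrow\quad w'\le w.\tag{3}$$

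Indeed, if $\tau=\max_mw_m'/w_m>1$ is attained at $l$, then $d_l(w')\ge d_l(\tau w)>\kappa_l$. The same argument applies when $I$ is replaced by any positive definite matrix.

In particular, $d(w)=\kappa>0$ implies $Q(\kappa)=Q_w$. Such weights are a regularized form of the scalings of Barthe [15] and Forster [16].

### 3.3 Replacing One Layer at a Time

Fix a vector $v$ and any *background* of layers with budgets. Write $\Phi(F,\kappa)$ or $\Phi(F,\kappa;F',\kappa')$ for the value $v^\top Q(\cdot)v$ after the listed layers are added. Let $Z_k$ denote a standard Gaussian matrix with $k$ columns.

We want to compare $\mathbb E\Phi(FZ_k,\infty)$ with $\Phi(F,\kappa)$ for $\kappa\approx k$. We keep both layers and move the budget gradually from $F$ to $FZ_k$. Exchanging a deterministic matrix for samples is in the spirit of the barrier argument in [17]. The additional step here is to retune all background weights throughout, so that no other layer loses any budget. Errors then do not accumulate with depth.

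**Proposition 3 (All but one degree of freedom).** There is an absolute constant $c$ such that, with $\psi(x)=x+c\ln^{3/2}(8x)$:

1. $\mathbb E\Phi(F,1;FZ_k,\infty)\le\Phi(F,x)$ if $x\ge1$ and $k>\psi(x)$.
2. $\mathbb E\Phi(FZ_k,k-1)\ge\Phi(F,\psi(k))$ if $k\ge2$.

**Proposition 4 (The last degree of freedom).** There is an absolute integer $M$ such that:

1. $\mathbb E\Phi(FZ_M,\infty)\le\Phi(F,1)$.
2. $\mathbb E\Phi(FZ_{r-M},\infty)\ge\Phi(F,r-1)$ if $F$ has $r>M$ columns.

### 3.4 Loss Analysis

Our main result allows a different number of samples in each layer.

**Theorem 5.** There is an absolute constant $C$ such that the following holds with $s(k)=C\ln^{3/2}(8k)$. Let $A_1,\dots,A_L$ be any positive semidefinite matrices. Independently draw $k_l\ge1$ vectors from $\mathcal N(0,A_l)$ for each $l$, and let $R$ project onto the orthogonal complement of all of them. Then

$$Q(\kappa^+)\preceq\mathbb ER\preceq Q(\kappa^-),\qquad \kappa_l^\pm=\max\{k_l\pm s(k_l),0\}.$$

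Under Assumptions 1 and 2, taking $k_l=K-1$ gives

$$\operatorname{tr}\big(V_KQ(\kappa^+)\big)\le S_K^+\le\operatorname{tr}\big(V_KQ(\kappa^-)\big).$$

All proofs are in Appendix A. The theorem has content even with one sample per covariance, as the following consequence shows.

**Corollary 6.** Let $g_l\sim\mathcal N(0,A_l)$ be independent, with $\sum_lA_l\preceq I$ and $\operatorname{tr}A_l\ge2+2s(1)$ for all $l$. Then, for every $l$,

$$\mathbb E\operatorname{dist}\big(g_l,\operatorname{span}\{g_m:m\ne l\}\big)^{-2}\le1.$$

This covers arbitrarily large Gaussian matrices with a bounded number of nonzero entries per column. For such matrices, the column norms do not concentrate simultaneously.

## 4 Comparison between Layer-wise and Global Soups

Let $\bar R_k^+$ and $\bar R_n$ denote $\mathbb ER$ for a layer-wise soup of $k+1$ models and a global soup of $n+1$ models. The *share* of layer $l$ at scale $\tau>0$ is $d_l(\tau\mathbf 1)/\sum_md_m(\tau\mathbf 1)$.

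**Corollary 7 (Exchange rate).** Suppose all shares lie in $[p_-,p_+]$, with $p_->0$. Then

$$\bar R_k^+\preceq\bar R_n\ \text{ if }\ n+s(n)\le\frac{k-s(k)}{p_+},\qquad \bar R_k^+\succeq\bar R_n\ \text{ if }\ n-s(n)\ge\frac{k+s(k)}{p_-}.$$

Call the layers *balanced* if all shares equal $1/L$. For example, take $A$ diagonal and $A_l=A^{1/2}\Pi_lA^{1/2}$, where the $\Pi_l$ project onto equal-sized groups of a Hadamard basis. For balanced layers, both thresholds are

$$n=Lk\big(1\pm O(k^{-1}\log^{3/2}k)\big)$$

as $k\to\infty$, uniformly in $L$. Counting coefficients is thus correct for every bias vector at once. The noise term $A/K$ behaves differently, because adding layers does not improve the average $\bar\theta$.

**Corollary 8 (Bias and noise).** Let the layers be balanced, and let $A$ have eigenvalues $j^{-\gamma}$, $j\le D$, for a fixed $\gamma>1$. Average the losses over a bias with $\mathbb Eee^\top=\zeta A$. If $K\to\infty$ and $D/(LK)\to\infty$, with $L$ varying arbitrarily, then

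$$S_K^+\sim c_\gamma\Big(\zeta+\frac1K\Big)(LK)^{1-\gamma},\qquad S_K\sim c_\gamma\Big(\zeta+\frac1K\Big)K^{1-\gamma},\qquad c_\gamma=\Big(\frac{\pi/\gamma}{\sin(\pi/\gamma)}\Big)^\gamma.$$

To match $S_K^+$, a global soup therefore needs about $LK$ models when $\zeta>0$ is fixed, and about $L^{1-1/\gamma}K$ models when $\zeta=0$.

## 5 Conclusion

In the Gaussian quadratic model, a layer-wise hyperplane soup acts as ridge fine-tuning with about $K$ degrees of freedom in each layer, whatever the depth. This determines how many models layer-wise mixing replaces.

Our results concern the optimum of the soup objective. They do not cover optimization error, overfitting to a validation set, or ingredients that are correlated across layers. We have not optimized $C$, and the bounds may be uninformative at the values of $K$ used in [2]. We do not know whether $s(k)$ can be replaced by an absolute constant for all $L$.

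## A Proofs

Matrix norms and inner products are Frobenius unless marked otherwise. The symbol $\lesssim$ hides absolute constants.

### A.1 Reductions

Layers with budget zero can be deleted. A layer with $r_l$ columns has $d_l<r_l$, so budget $\infty$ is equivalent to budget $r_l$.

Raising the weight of such an unconstrained layer lowers $Q_w$ and keeps the other layers feasible. Hence the infimum is unchanged if the layer may add to $Q_w^{-1}$ any positive semidefinite matrix with range in its column span. In particular, only that span matters, and two unconstrained layers can be merged.

We may assume that $0<\kappa_m<r_m$ for every background layer, by appending zero columns. Except in Proposition 4(2), we may likewise make the number $r$ of columns of $F$ as large as we wish.

We may also assume that the concatenation of $F$ and the background matrices is injective. To see this, append the rows $\sqrt\varepsilon I$ to it and pad $v$ with zeros. For any family with concatenation $\mathbf F$, appending rows increases (2). It also increases

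$$d_l=r_l-\operatorname{tr}\big[(I+w^{1/2}\mathbf F^\top\mathbf Fw^{1/2})^{-1}\big]_{ll},$$

so it increases $\Phi$. Conversely, a feasible $w$ becomes strictly feasible when multiplied by any $\tau<1$, and then remains feasible for small $\varepsilon$. Thus all the values $\Phi$ converge as $\varepsilon\to0$. Their expectations converge too, since $0\le\Phi\le\|v\|^2$.

### A.2 The Network of Layers

Let $\mathcal B$ index the background. For $Z\in\mathbb R^{r\times k}$ of rank $k$, add three *nodes* $0,a,b$ with

$$F_0=I,\quad w_0=1,\qquad F_a=F,\qquad F_b=FZ.$$

For positive weights, put $T=[\sqrt{w_m}F_m]_m$ and $P=T^\top(TT^\top)^{-1}T$. This is an orthogonal projection whose blocks satisfy $P_{00}=Q_w$ and $\operatorname{tr}P_{mm}=d_m$. Write

$$P^\perp=I-P,\qquad N_X=P^\perp XP,\qquad x=d_a,\qquad y=k-d_b=\operatorname{tr}P^\perp_{bb}.$$

If $T$ varies with $(T^\top)'=XT^\top$, then

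$$P'=N_X+N_X^\top.\tag{4}$$

We identify a function $t$ on the nodes with the block-diagonal matrix $\operatorname{diag}(t_mI)$, and write $1_m$ for the indicator of $m$. Regard the nodes as an electrical network [18] with conductances and Laplacian

$$c_{lm}=\|P_{lm}\|^2,\qquad(\Lambda t)_l=\sum_mc_{lm}(t_l-t_m).$$

Since $\sum_mc_{lm}=\operatorname{tr}P_{ll}$, any two node functions satisfy

$$\langle N_t,N_\chi\rangle=\sum_l\chi_l(\Lambda t)_l.\tag{5}$$

Every $c_{m0}=w_m\|Q_wF_m\|^2$ is positive. So (5) is positive definite on functions vanishing at node $0$.

### A.3 Two Interpolations

We always impose $d_m=\kappa_m$ on $\mathcal B$. At $a$ and $b$ we use one of two schemes.

- **Free scheme.** The values $x>0$ and $y\in(0,k)$ are prescribed. The *basis functions* are $1_a$, $1_b$ and $1_m$ for $m\in\mathcal B$.
- **Tied scheme.** Here $k\ge3$, $2x+d_b=2$ and $w_a=\sigma w_b^2$, for a parameter $\sigma>0$. The basis functions are $2\cdot1_a+1_b$ and $1_m$ for $m\in\mathcal B$.

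Let $\mathcal T$ be the span of the basis functions. In both schemes, $\log w$ ranges over a translate of $\mathcal T$, and $\operatorname{tr}(\chi P)$ is prescribed for each $\chi\in\mathcal T$.

*Existence.* The required weights are the critical points, on this translate, of

$$\log\det(TT^\top)-\sum_{m\neq0}\kappa_m\log w_m.$$

Here $(\kappa_a,\kappa_b)$ is $(x,k-y)$ in the free scheme and $(1/2,1)$ in the tied scheme. By (4) and (5), the Hessian in $\log w$ is positive definite.

Put $r_a=r-k$ and $r_b=k$. By injectivity and the Cauchy–Binet formula, $\det(TT^\top)$ is at least a positive multiple of $\prod_{m\ne0}\max(1,w_m)^{r_m}$. Since $0<\kappa_m<r_m$, the function is coercive. The weights therefore exist, are unique, and are smooth in $Z$ and the parameters. By (3),

$$f(Z):=v^\top Q_wv=\Phi(F,x;FZ,k-y).$$

*Integrability.* In this paragraph, constants may depend on the instance and, locally uniformly, on the parameters. By injectivity, $z^\top F_m^\top Q_{-m}F_mz\ge c'\|z\|^2$ for $m\in\mathcal B$. The same holds for $m=a$ when $z\perp\operatorname{range}Z$. So all weights except $w_b$ are bounded independently of $Z$. It follows that $w_b\le C'\|Z^\dagger\|^2$.

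In the other direction, $w_m\ge d_m/\|F_m\|^2$. In the tied scheme we also use $\max(x,d_b)\ge2/3$ and $w_a=\sigma w_b^2$. Thus all weights, their inverses and all $1/c_{m0}$ are at most $C'\Xi^p$, where

$$\Xi=\operatorname{tr}(Z^\top Z)+\operatorname{tr}(Z^\top Z)^{-1}$$

and $p$ is absolute. Implicit differentiation gives bounds of the same form for first and second derivatives. Any fixed moment of $\Xi$ is finite once $r-k$ is large. A smooth cutoff in $\Xi$ therefore justifies the Gaussian integrations by parts below, and we may differentiate under expectations.

*Endpoints.* For fixed $Z$, the value $\Phi$ is continuous in the budgets $0\le\kappa_m<r_m$. Lower semicontinuity holds because feasible weights stay bounded. Upper semicontinuity follows by shrinking feasible weights, as in A.1.

*Multipliers.* Let $V$ equal $vv^\top$ on block $0$ and zero elsewhere, and set $\nu_m=\operatorname{tr}(1_mPVP)\ge0$. Choose $\phi\in\mathcal T$ so that

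$$\Psi=V+\phi,\qquad W=N_\Psi,\qquad\langle W,\chi\rangle=0\quad\text{for all }\chi\in\mathcal T.$$

For $m\ne0$ we have $\langle W,1_m\rangle=(\Lambda\phi)_m-\nu_m$. The Gram matrix (5) of the basis functions is positive definite with nonpositive off-diagonal entries. Hence it and its principal submatrices have entrywise nonnegative inverses. This gives $\phi\ge0$ and $\Psi\succeq0$.

Define

$$u_a=\operatorname{tr}(1_aP\Psi P),\qquad u_b=\operatorname{tr}(1_bP^\perp\Psi P^\perp),\qquad\varphi=\phi_a+\phi_b.$$

Then

$$\langle W,1_a\rangle=\phi_ax-u_a,\qquad\langle W,1_b\rangle=\phi_by-u_b.\tag{6}$$

Differentiating $\operatorname{tr}(\Psi P)$ by (4), with $\Psi$ held fixed, gives

$$f'+\sum_m\phi_md_m'=2\langle W,X\rangle.\tag{7}$$

In the free scheme, this yields $\partial_xf=-\phi_a$ and $\partial_yf=\phi_b$. In the tied scheme, it yields $\sigma\partial_\sigma f=\langle W,1_a\rangle$. In both, $\langle Z,\nabla f\rangle=2\langle W,1_b\rangle$.

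### A.4 The Second Derivative

Let $\rho=w_a/w_b$. For $\xi$ in block $b$ and $\eta$ in block $a$, put $U=\xi\eta^\top$. Perturb $Z$ to $Z+\varepsilon\sqrt\rho\,\eta\xi^\top$, with $\rho$ held fixed. After the weights are retuned, $T^\top$ becomes $e^{t(\varepsilon)}(I+\varepsilon U)T^\top$ with $t(\varepsilon)\in\mathcal T$.

Primes now denote derivatives at $\varepsilon=0$, and we abbreviate $t'(0)$ to $t$. The constraints say

$$\langle N_U+N_t,N_\chi\rangle=0\quad\text{for all }\chi\in\mathcal T.\tag{8}$$

An unmarked $\sum$ runs over orthonormal bases of $\xi$ and $\eta$. Define

$$H(X,Y)=\langle N_X,\Psi N_Y-N_Y\Psi\rangle,\qquad\mathcal E(X)=\langle N_X,\Psi N_X+N_X\Psi\rangle.$$

The form $H$ is symmetric. Moreover,

$$H(X,Y)^2\le\mathcal E(X)\mathcal E(Y),\qquad\sum\mathcal E(U)=xu_b+yu_a.\tag{9}$$

**Lemma 9.** We have $\frac12\sum f''=xu_b-yu_a+\mathrm{Err}$, where

$$\mathrm{Err}=\sum\big[4H(U,t)+2H(t,t)\big]-2\langle P_{ba},W_{ba}\rangle.$$

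*Proof.* Along the curve, $f-\operatorname{tr}(\Psi P)$ is constant, and (4) holds with

$$X=t'(\varepsilon)+e^{t_b(\varepsilon)-t_a(\varepsilon)}U.$$

Differentiate $\frac12f'=\operatorname{tr}(\Psi P^\perp XP)$ and use $\langle W,t''(0)\rangle=0$. At $\varepsilon=0$, where $X=U+t$, this gives

$$\tfrac12f''=(t_b-t_a)\langle W,U\rangle+H(X,X)+\langle W,[X,N_X]\rangle.$$

Inserting $I=P+P^\perp$ shows that, for all matrices $X,Y$,

$$P^\perp\big([X,N_Y]-[Y,N_X]\big)P=N_{[X,Y]}.$$

Since $t$ is symmetric and commutes with $\Psi$, we obtain

$$\langle W,[t,N_Y]\rangle=\langle N_Y,[t,N_\Psi]\rangle=H(Y,t).$$

Since $[U,t]=(t_a-t_b)U$, we also obtain

$$\langle W,[U,N_t]\rangle=H(U,t)+(t_a-t_b)\langle W,U\rangle.$$

Finally, $\eta^\top\xi=0$ gives $\langle W,[U,N_U]\rangle=-2(\xi^\top P\eta)(\xi^\top W\eta)$. Add these terms and use $\sum H(U,U)=xu_b-yu_a$. ∎

For the positive weights $\omega(Z)$ used below, Gaussian integration by parts says that $\operatorname{div}(\omega\nabla f)-\omega\langle Z,\nabla f\rangle$ has mean zero. By (7) and Lemma 9,

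$$\mathbb E\,\frac\omega\rho\Big[xu_b-yu_a-\rho\langle W,1_b\rangle+\mathrm{Err}+\sum(\log\omega)'\,\xi^\top W\eta\Big]=0.\tag{10}$$

### A.5 Estimates Independent of Depth

Write $t=t^\circ+t^*$, where $t^\circ$ is supported on $\mathcal B$ and $\Lambda t^*=0$ on $\mathcal B$. This decomposition is orthogonal for (5). By (8),

$$(\Lambda t^\circ)_m=\xi^\top P_{bm}P_{ma}\eta\qquad(m\in\mathcal B).\tag{11}$$

Set $\beta=\min(1,x)$. Since $\|P1_a\|_{\rm op}^2\le\beta$, every fixed $X$ satisfies

$$\sum\langle N_U,N_X\rangle^2=\|1_bN_X1_a\|^2\le\beta\|N_X\|^2.\tag{12}$$

**Lemma 10.** Let $u_*=u_a+u_b$ in the free scheme and $u_*=u_a$ in the tied scheme. Then:

1. $\|W_{ba}\|\le\sqrt{u_au_b}$ and $|\langle P_{ba},W_{ba}\rangle|\le\sqrt{\beta u_au_b}$.
2. $\sum\mathcal E(t^\circ)\le4\min(u_a,u_b)$.
3. $\sum|t_a-t_b|\,|\xi^\top W\eta|\lesssim\beta\varphi+\sqrt{\beta\varphi u_*}$.
4. $\sum\mathcal E(t^*)\lesssim\beta\varphi$.

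*Proof.* (1) The factorization $W_{ba}=(1_bP^\perp\Psi^{1/2})(\Psi^{1/2}P1_a)$ bounds its nuclear norm by $\sqrt{u_au_b}$. Also $\|P_{ba}\|_{\rm op}\le\sqrt\beta$.

(2) A node function $h$ with $h_0=0$ satisfies $\mathcal E(h)=\|\Psi^{1/2}[h,P]\|^2$. Expanding by blocks and summing by parts gives

$$\begin{aligned}\mathcal E(h)&=\sum_l\nu_lh_l^2+\sum_{l,m}\phi_lc_{lm}(h_l-h_m)^2\\&=2\sum_l\phi_lh_l(\Lambda h)_l-\sum_lh_l^2\langle W,1_l\rangle.\end{aligned}\tag{13}$$

For $h=t^\circ$, the last sum vanishes. By (11) and Cauchy–Schwarz,

$$\sum\mathcal E(t^\circ)\le2\Big(\sum\sum_{m\in\mathcal B}\phi_mc_{mb}(t_m^\circ)^2\Big)^{1/2}\Big(\sum_{m\in\mathcal B}\phi_mc_{ma}\Big)^{1/2}.$$

The first bracket is at most $\sum\mathcal E(t^\circ)$, by the first line of (13). The second is at most $u_a$. This gives the bound $4u_a$, and exchanging $a$ and $b$ gives $4u_b$.

(3) Let $\chi$ be a basis function supported on $\{a,b\}$. A superscript $\chi$ denotes the coefficient of $\chi$ in the basis. Let $h\in\mathcal T$ have $h^\chi=1$ and be orthogonal, for (5), to the other basis functions. Put $\lambda=\|N_h\|^2$. By (8) and (12),

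$$\sum(t^\chi)^2\le\beta/\lambda.$$

Nonnegativity of the inverse Gram matrices gives $h\ge0$ and $\phi-\phi^\chi h\ge0$. Thus $\tilde\Psi=\Psi-\phi^\chi h$ satisfies $0\preceq\tilde\Psi\preceq\Psi$ and vanishes on the support of $\chi$. Define $j_a\le u_a$ and $j_b\le u_b$ by using $\tilde\Psi$ in place of $\Psi$ in $u_a,u_b$. The equation $\langle W,\chi\rangle=0$ becomes

$$\phi^\chi\lambda=\chi_aj_a+\chi_bj_b.\tag{14}$$

Hence $j_aj_b\le\varphi\lambda u_*$. The argument of (1), together with (12), gives

$$\|W_{ba}\|\le\sqrt{j_aj_b}+\phi^\chi\sqrt{\beta\lambda}.$$

Now apply Cauchy–Schwarz, noting that $t_a-t_b$ is one coefficient $t^\chi$ or a difference of two.

(4) By (8), $-N_{t^*}$ is the projection of $N_U$ onto $\{N_h:h\in\mathcal T,\ \Lambda h=0\text{ on }\mathcal B\}$. This space has dimension at most two. By (12), it suffices to find an orthogonal basis with $\mathcal E(h)\lesssim\varphi\|N_h\|^2$.

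In the free scheme, take one element with $(\Lambda h)_a=0$ and one with $h_b=0$. They are orthogonal. By (13), their ratios $\mathcal E(h)/\|N_h\|^2$ are $2\phi_b$ and $2\phi_a$.

In the tied scheme, take $h$ from (3) and put $i=\Lambda h$. Then $\lambda=2i_a+i_b$ and $i_a+i_b=-i_0\ge0$, so $i_a\le\lambda$. Also $\langle W,1_a\rangle=\phi_bi_a-j_a$ and $\langle W,1_b\rangle=-2\langle W,1_a\rangle$. Equations (13) and (14) give

$$\mathcal E(h)=2\phi_b\lambda+2\phi_bi_a+2j_a\le5\phi_b\lambda.\qquad∎$$

One term needs a sharper bound than (9) provides.

**Lemma 11.** In the free scheme with $x,y\ge1$, put $\ell=\ln(8\max(x,y))$. Then

$$\Big|\sum H(U,t^\circ)\Big|\lesssim\varphi\sqrt{\ell xy}.$$

*Proof.* By (6), $u_a\le\varphi x$ and $u_b\le\varphi y$. The preceding algebra holds for any positive semidefinite $V$ on block $0$. By continuity, we may take $V$ positive definite there, so that $\phi>0$ on $\mathcal B$.

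We bound $\sum\langle N_U,N_{t^\circ}\Psi\rangle$. The other half of $H$ follows by exchanging $(P,a,\eta,x)$ with $(P^\perp,b,\xi,y)$.

Since $t^\circ$ is bilinear in $(\xi,\eta)$, the formula $S\eta=\sum_\xi t^\circ P^\perp\xi$ defines a linear map into the blocks $\mathcal B$. We have

$$\Big|\sum\langle N_U,N_{t^\circ}\Psi\rangle\Big|=\Big|\sum_\eta\langle PS\eta,\Psi P\eta\rangle\Big|\le\sqrt{u_a}\Big(\|\Psi^{1/2}S\|+\|[\Psi^{1/2},P]S\|\Big).\tag{15}$$

Blockwise, $\|(S\eta)_l\|^2\le c_{lb}\sum_\xi(t_l^\circ)^2$. Hence (13) and Lemma 10(2) give $\|\Psi^{1/2}S\|^2\le4\varphi y$. It remains to bound the commutator term.

Let $\Lambda_{\mathcal B}$ be the principal submatrix of $\Lambda$ on $\mathcal B$. Its inverse $G$ is symmetric and entrywise nonnegative. Put $p=G(c_{mb})_m$. For a unit vector $\eta$, put $\mu_m=\|P_{ma}\eta\|^2$. By (11), Minkowski's inequality and Cauchy–Schwarz,

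$$\|(S\eta)_l\|^2\le c_{lb}\Big(\sum_{m\in\mathcal B}G_{lm}\sqrt{c_{mb}\mu_m}\Big)^2\le c_{lb}\,p_l\,(G\mu)_l.\tag{16}$$

Blocks with $p_l=0$ vanish and are omitted from the weighted norms below. Set $\vartheta=1/\ell\le1/2$.

First, $\Lambda_{\mathcal B}\phi\ge\nu\ge0$ on $\mathcal B$. Concavity of $z\mapsto z^\vartheta$ gives

$$\phi_l^{1-\vartheta}(\Lambda_{\mathcal B}\phi^\vartheta)_l\ge\vartheta(\Lambda_{\mathcal B}\phi)_l+(1-\vartheta)\phi_l\sum_{m\notin\mathcal B}c_{lm}\ge\tfrac12c_{lb}\phi_l.$$

So $G(c_{lb}\phi_l^\vartheta)_l\le2\phi^\vartheta$. We also have $\sum_m\mu_m\le1$ and $\sum_m\mu_m\phi_m\le u_a$. Thus (16) and Hölder's inequality yield

$$\sum_{l\in\mathcal B}\frac{\phi_l^\vartheta}{p_l}\|(S\eta)_l\|^2\le2\sum_{m\in\mathcal B}\mu_m\phi_m^\vartheta\le2(\varphi x)^\vartheta.\tag{17}$$

Second, weighted AM–GM gives

$$\phi_l^\vartheta\phi_m^{1-\vartheta}\le2\vartheta\sqrt{\phi_l\phi_m}+(1-2\vartheta)\phi_m,$$

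which is the refined Young inequality of [19]. Since $\Lambda\phi=\nu$ on $\mathcal B$, it follows that

$$\begin{aligned}\phi_l^\vartheta(\Lambda_{\mathcal B}\phi^{1-\vartheta})_l&\ge\phi_l^\vartheta(\Lambda\phi^{1-\vartheta})_l\\&\ge(1-\vartheta)\nu_l+\vartheta\sum_mc_{lm}\big(\sqrt{\phi_l}-\sqrt{\phi_m}\big)^2\\&\ge\vartheta\,\|[\Psi^{1/2},P]1_l\|^2.\end{aligned}$$

On block $0$, the last step uses $(V^{1/2}-\sqrt{\phi_l}I)^2\preceq V+\phi_lI$. Now multiply by $p_l\phi_l^{-\vartheta}$, sum, and use $\Lambda_{\mathcal B}p=(c_{lb})_l$. Since $\sum_{l\in\mathcal B}c_{lb}\le y$ and $\sum_{l\in\mathcal B}c_{lb}\phi_l\le u_b$, we get

$$\sum_{l\in\mathcal B}\frac{p_l}{\phi_l^\vartheta}\|[\Psi^{1/2},P]1_l\|^2\le\ell\sum_{l\in\mathcal B}c_{lb}\phi_l^{1-\vartheta}\le\ell y\varphi^{1-\vartheta}.\tag{18}$$

Inequality (17) bounds a weighted operator norm of $S$. Inequality (18) bounds the Frobenius norm of the commutator with the inverse weight. Their product gives

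$$\|[\Psi^{1/2},P]S\|^2\le2x^\vartheta\ell\varphi y\lesssim\ell\varphi y.$$

Substitute this into (15). ∎

### A.6 Proof of Proposition 3

Use the free scheme with $x,y\ge1$, and take $\omega=\rho$ in (10). Then

$$(\log\omega)'=2(t_a-t_b),\qquad\langle W,1_b\rangle=0,\qquad xu_b-yu_a=xy(\phi_b-\phi_a).$$

Lemma 11 bounds $\sum H(U,t^\circ)$. By (9) and Lemma 10, all other error terms are $\lesssim\varphi\sqrt{xy}$. Hence, for an absolute constant $C_1$,

$$|\mathbb E\phi_a-\mathbb E\phi_b|\le\delta\,(\mathbb E\phi_a+\mathbb E\phi_b),\qquad\delta=C_1\sqrt{\ell/(xy)}.$$

If $\delta\le1/2$, each expectation is at most $1+4\delta$ times the other.

Suppose $\{x,y\}=\{z,\psi(z)\}$ with $z\ge1$. The function $\ln(8z)/z$ is decreasing, and $\psi(z)\ge\max(z,c)$. For a large absolute $c$, we therefore have $\delta\le1/2$ and

$$1+4\delta\le1+\frac{4C_1\sqrt{\ln(8z)}}z\le\psi'(z).$$

Write $\bar f(x,y)=\mathbb Ef$. By the derivatives following (7), $\bar f(z,\psi(z))$ is nondecreasing and $\bar f(\psi(z),z)$ is nonincreasing. Monotonicity in the budgets now gives

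$$\mathbb E\Phi(F,1;FZ_k,\infty)\le\bar f(1,\psi(1))\le\bar f(x,\psi(x))\le\Phi(F,x)$$

and

$$\mathbb E\Phi(FZ_k,k-1)\ge\bar f(\psi(1),1)\ge\lim_{z\uparrow k}\bar f(\psi(z),z)=\Phi(F,\psi(k)).\qquad∎$$

### A.7 Proof of Proposition 4

**Part (1).** Use the tied scheme with $k=M$. Then $x\le1$ and $y=M-2+2x$. Put $q=-\langle W,1_a\rangle=-\sigma\partial_\sigma f$. By (6),

$$\phi_a=2\phi_b,\qquad\langle W,1_b\rangle=2q,\qquad u_a=2x\phi_b+q,\qquad u_b=y\phi_b-2q.$$

The first three terms in the bracket of (10) therefore sum to

$$-xy\phi_b-(2\rho+2x+y)q.$$

Let $u=u_a+x\phi_b=3x\phi_b+q$. Since $u_a\ge0$, we have $u_b\le(y+4)\phi_b$ and $xu_b\lesssim Mu$. Equation (9) and Lemma 10 give

$$\sum\mathcal E(U)\lesssim Mu,\qquad\sum\mathcal E(t)\lesssim u,\qquad|\mathrm{Err}|\lesssim\sqrt M\,u.$$

Take $\omega=\rho/\Gamma$, where $\Gamma=2\rho+4x+m_0$ and $m_0\ge1$ is a constant. Then

$$(\log\omega)'=2(t_a-t_b)(1-2\rho/\Gamma)-4x'/\Gamma.$$

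We have $x'=2\langle N_U+N_t,N_{1_a}\rangle$. By (8), $N_U+N_t$ is the image of $N_U$ under a fixed orthogonal projection. So (12) gives

$$\sum(x')^2\le4\beta\|N_{1_a}\|^2\le4x^2.$$

Together with Lemma 10(1) and (3), this bounds the last two terms of (10) by $C_2\sqrt M\,u$. The constant $C_2$ is absolute and does not depend on $m_0$.

Choose $m_0=M-2-C_2\sqrt M$, with $M$ so large that $m_0\ge1$ and $M-2\ge3C_2\sqrt M$. The bracket in (10) is then at most

$$-\Gamma q-x\phi_b\big(y-3C_2\sqrt M\big)\le-\Gamma q.$$

Thus $\mathbb Eq\le0$, and $\mathbb Ef$ is nondecreasing in $\sigma$.

For fixed $Z$, both $w_a$ and $w_b$ are bounded uniformly in $\sigma$. As $\sigma\to\infty$, we get $w_b\to0$ and $(x,d_b)\to(1,0)$. As $\sigma\to0$, we get $w_a\to0$ and $(x,d_b)\to(0,2)$. Hence

$$\mathbb E\Phi(FZ_M,\infty)\le\mathbb E\Phi(FZ_M,2)\le\Phi(F,1).$$

**Part (2).** Let $\mathbf F$ be the injective concatenation of $F$ and the background. Define the dual family $\tilde{\mathbf F}=\mathbf F(\mathbf F^\top\mathbf F)^{-1}$, with the same blocks. Give it background budgets $r_m-\kappa_m$, and denote its values by $\tilde\Phi$.

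For a positive definite block-diagonal weight $\Omega$, the matrix $\tilde{\mathbf F}\Omega^{-1}\tilde{\mathbf F}^\top$ is the pseudoinverse of $\mathbf F\Omega\mathbf F^\top$. Consequently,

$$v^\top(I+\mathbf F\Omega\mathbf F^\top)^{-1}v+v^\top(I+\tilde{\mathbf F}\Omega^{-1}\tilde{\mathbf F}^\top)^{-1}v=c_v\tag{19}$$

does not depend on $\Omega$. With $X=\Omega^{1/2}\mathbf F^\top\mathbf F\Omega^{1/2}$, the primal and dual degrees of freedom are the block traces of $X(I+X)^{-1}$ and $(I+X)^{-1}$. They add up to $r_m$. Weights meeting the budgets exactly exist by the argument of A.3. So (3) gives

$$\Phi(F,r-1)+\tilde\Phi(\tilde F,1)=c_v.$$

Let $\Pi$ project onto the range of $Z_{r-M}$. We claim that

$$\Phi(F\Pi,\infty)+\tilde\Phi(\tilde F(I-\Pi),\infty)\ge c_v.\tag{20}$$

Take any feasible weights for these two problems. For large $\tau$, the block $\Omega_1=\tau\Pi+\tau^{-1}(I-\Pi)$ dominates the primal weight on $F$, and $\Omega_1^{-1}$ dominates the dual weight on $\tilde F$. Substituting them keeps both backgrounds feasible.

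Complete $\Omega_1$ to $\Omega$ by choosing background weights that meet the primal budgets exactly. Their inverses meet the dual budgets exactly. By (3), $\Omega$ and $\Omega^{-1}$ dominate the chosen feasible weights. So (19) implies (20).

The range of $I-\Pi$ is a uniformly random $M$-dimensional subspace. Take expectations in (20) and apply part (1) to the dual family:

$$\mathbb E\Phi(FZ_{r-M},\infty)\ge c_v-\tilde\Phi(\tilde F,1)=\Phi(F,r-1).\qquad∎$$

### A.8 Proofs of Theorem 5 and the Corollaries

*Proof of Theorem 5.* Consider one layer with $k$ samples and an arbitrary background. Suppose $\kappa^->0$ and put $x=\max(1,\kappa^-)$. For large $C$, we have $k-M>\psi(x)$. Apply Proposition 3(1), and then Proposition 4(1) conditionally on the first sample:

$$\Phi(F,\kappa^-)\ge\mathbb E\Phi(F,1;FZ_{k-M},\infty)\ge\mathbb E\Phi(FZ'_M,\infty;FZ_{k-M},\infty)=\mathbb E\Phi(FZ_k,\infty).$$

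If $\kappa^-=0$, the resulting inequality holds by monotonicity.

For large $C$, we also have $\kappa^+\ge\psi(k+M)$. Propositions 3(2) and 4(2) give

$$\Phi(F,\kappa^+)\le\mathbb E\Phi(FZ_{k+M},k+M-1)\le\mathbb E\Phi(FZ_{k+M}Z_k',\infty).$$

Orthonormalizing the columns of $Z_k'$ leaves the last span unchanged and makes $Z_{k+M}Z'_k$ standard Gaussian. So the right-hand side equals $\mathbb E\Phi(FZ_k,\infty)$.

Apply these two inequalities to the layers in turn, conditioning on the samples already drawn. At the end every layer is unconstrained, and the value is $v^\top Rv$. Since $v$ was arbitrary, the matrix inequalities follow. The loss bounds follow from (1). ∎

*Proof of Corollary 6.* Add a new coordinate, equal to $\sqrt\varepsilon z$ in $g_l$ and to zero in the other vectors, where $z$ is an independent standard normal. At $w=\mathbf 1$ we have $d_m\ge\frac12\operatorname{tr}A_m\ge1+s(1)$. So Theorem 5 and (3) give $\mathbb ER\succeq Q_{\mathbf 1}$. If $\Delta$ denotes the distance in the statement, the new diagonal entry gives

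$$\mathbb E\frac{\varepsilon z^2}{\Delta^2+\varepsilon z^2}\le\frac\varepsilon{1+\varepsilon}.$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. ∎

*Proof of Corollary 7.* Let $Q^{\rm g}$ be the budgeted resolvent for the single layer $A$, and put $n(\tau)=\sum_ld_l(\tau\mathbf 1)$. We claim that, for $\kappa>0$,

$$Q^{\rm g}(\kappa/p_-)\preceq Q(\kappa\mathbf 1)\preceq Q^{\rm g}(\kappa/p_+).\tag{21}$$

If $n(\tau)\le\kappa/p_+$, then $\tau\mathbf 1$ is feasible, which proves the right inequality. If $n(\tau)=\kappa/p_-$ for some $\tau$, then (3) proves the left one. Otherwise $Q^{\rm g}(\kappa/p_-)$ is the projection onto $\ker A$, which lies below every $Q_w$. Combine (21) with Theorem 5 for both soups. ∎

*Proof of Corollary 8.* For balanced layers, (21) gives $Q(\kappa\mathbf 1)=Q^{\rm g}(L\kappa)$. When $\tau\to\infty$ and $\tau^{1/\gamma}=o(D)$,

$$n(\tau)=\sum_{j\le D}\frac\tau{\tau+j^\gamma}\sim\tau^{1/\gamma}\int_0^\infty\frac{dz}{1+z^\gamma}=(c_\gamma\tau)^{1/\gamma}.$$

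Thus $\operatorname{tr}(AQ^{\rm g}(n))=n/\tau\sim c_\gamma n^{1-\gamma}$ when $n\to\infty$ and $n=o(D)$. Both budgets in Theorem 5 are asymptotic to $K$, and $\mathbb EV_K=(\zeta+1/K)A$. This proves the formula for $S_K^+$. The formula for $S_K$ is the one-layer case. ∎
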